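# Contracts, Recursion, and Automata — Tight Bounds for a Deontic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deontic logic cDL of Kharraz, Azzopardi, Schneider and Leucker specifies how two synchronous agents should collaborate. Its automaton construction requires tail recursion, so a contract cannot keep opening new obligations while older ones are still running. We determine the cost of allowing recursion under conjunction. For contracts of size $n$, deterministic automata then need $2^{2^{\Theta(n^2\log n)}}$ states in the worst case, and nondeterministic ones need $2^{\Theta(n^2\log n)}$. Model checking is still possible in polynomial space, and in time $2^{O(n^2\log n)}$ times a polynomial in the agents. For nondeterministic agents, this exponent is optimal up to a constant factor under the Exponential Time Hypothesis. The lower bounds use one action and no regular expressions. We also show that contracts with neither recursion nor regular expressions, over a fixed alphabet, need $2^{\Theta(\sqrt{n\log n})}$ deterministic states in the worst case. This corrects a linear bound stated for cDL.

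## 1 Introduction

Obligations in a contract often overlap. Each order creates a duty to deliver, and the next order may arrive before that duty is discharged. A breach of any of these duties may end the arrangement and call for a reparation.

Kharraz, Azzopardi, Schneider and Leucker [8] introduced cDL, a logic with obligations, prohibitions, permissions and reparations for two synchronous agents. They translate contracts into deterministic automata of exponential size and use these for model checking and blame analysis. The natural way to write overlapping duties is

$$rec\,X.\ C;(C'\wedge X),$$

but this is one of the forms they explicitly exclude. We ask how much of their analysis survives when it is admitted, and how small the automata can be when it is not.

The table gives the worst-case size of the smallest deterministic automaton for a contract of size $n$, over one action and without regular expressions.

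| Recursion allowed | States |
|---|---|
| None | $2^{\Theta(\sqrt{n\log n})}$ |
| Tail recursion | $2^{\Theta(n)}$ |
| Recursion under conjunction | $2^{2^{\Theta(n^2\log n)}}$ |

The upper bound in the middle row comes from the construction in [8]. We prove the other five bounds. The last two upper bounds also hold with regular expressions and any number of actions. The first two rows refute the remark in [8, Section 4.1] that the automaton has linear size when no regular expressions occur.

The last row is our main result. Its exponent exceeds the familiar one for alternating automata, which determinise in $2^{2^{O(n)}}$ states. The reason is that a reparation starts at the *moment* of violation, so it matters which of several running duties fails first. Each of $\Theta(n)$ nested reparations can depend on its own ordering of $\Theta(n)$ events.

We also show that these orderings are all that matters, and that they can be maintained by reading an interaction backwards. Model checking therefore stays singly exponential, although deterministic automata do not.

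Section 2 fixes notation and Section 3 defines the extended logic. Section 4 gives the bounds, with two proofs completed in the Appendix. Section 5 discusses related work and Section 6 concludes.

## 2 Preliminaries

We write $[p]$ for $\{1,\dots,p\}$. Logarithms are binary.

**Interactions.** Given a finite set $\Sigma$ of actions, a *letter* is a pair of subsets of $\Sigma$: the proposals of parties 0 and 1. An action *succeeds* when both propose it. An interaction is a word of letters, and $y^{(j)}$ is $y$ without its first $j$ letters.

In all lower bounds, party 1 always proposes every action. We then write $a$ for the letter in which party 0 proposes just $a$, and $\square$ for the letter in which it proposes nothing.

**Automata.** As in [8], an automaton has one initial state, a total transition relation and a set of rejecting states. Its language consists of the infinite words on which no run reaches a rejecting state.

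The *residual* of a language $L$ by a finite word $x$ is $\{y : xy\in L\}$. If $L$ is defined by the absence of bad prefixes, its smallest deterministic automaton has one state per residual. The language of a nondeterministic automaton with $k$ states has at most $2^k-1$ non-empty residuals, since each is determined by the set of states reached.

**Moore Machines.** Agents are non-blocking, possibly nondeterministic Moore machines $M_0,M_1$, each reading the other's output. The paths of their product $M_0\otimes M_1$ are their interactions. *Model checking* asks whether all their infinite interactions are models of a given contract.

**Exponential Time Hypothesis.** ETH [7] asserts that, for some $\varepsilon>0$, no algorithm decides satisfiability of 3-CNF formulas with $N$ variables in time $O(2^{\varepsilon N})$.

## 3 A Deontic Logic with Overlapping Obligations

We keep the grammar of [8], writing $\rhd$ for its guard operator, and relax only the restriction on recursion.

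**Definition 3.1 (cDL$^\wedge$ Syntax).** For $i\in\{0,1\}$ and $a\in\Sigma$, let

$$N ::= O_i(a)\mid F_i(a)\mid P_i(a)\mid\top\mid\bot,$$
$$C ::= N\mid C\wedge C\mid C;C\mid C\blacktriangleright C\mid\langle re\rangle C\mid re\rhd C\mid X\mid rec\,X.C .$$

Regular expressions are built from Boolean conditions on a letter by choice, sequence and Kleene plus. A cDL$^\wedge$ contract is a closed term, with distinct bound variables, such that:

- **(R1)** every occurrence of a variable lies, within its binder, in a right operand of $;$ or $\blacktriangleright$, or in the body of a trigger $\langle re\rangle$;
- **(R2)** every left operand of $;$ and $\blacktriangleright$ is closed.

Tail-recursive contracts meet both conditions, so cDL$^\wedge$ contains cDL. The *size* of a contract is the number of nodes in its syntax tree, including those of regular expressions. We write $\top^k$ for a sequence of $k$ copies of $\top$, omitted when $k=0$. Bound variables are tacitly renamed apart.

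**Example 3.1.** Suppose that *Wait* is satisfied once an order has been placed, and that *Deliver* takes several steps. The contract

$$\big(rec\,X.\ \mathit{Wait};(\mathit{Deliver}\wedge X)\big)\blacktriangleright O_0(\mathit{refund})$$

starts one delivery per order and demands a refund as soon as any delivery fails. It belongs to cDL$^\wedge$ but not to cDL.

### 3.1 Informative Semantics

We restate the semantics of [8] as a function. The *outcome* $[\![C]\!](y)$ on a finite word $y$ is $(s,j)$ or $(v,j)$ if $C$ is satisfied or violated after exactly $j$ letters. It is $(?,\infty)$ if $C$ is undecided on $y$. We call the two components the *verdict* and the *duration*, and write $k+(\gamma,j)$ for $(\gamma,k+j)$. Outcomes are ordered by

$$(v,0)<(v,1)<\dots<(?,\infty)<\dots<(s,1)<(s,0).$$

Every contract is undecided on the empty word $\epsilon$. On a non-empty word $y$ the rules are as follows.

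- An atom has duration 1. The norm $O_i(a)$ is satisfied iff $a$ succeeds, and $F_i(a)$ iff it does not. The norm $P_i(a)$ is violated iff party $i$ alone proposes $a$. The atom $\top$ is satisfied and $\bot$ is violated.
- $[\![C\wedge D]\!](y)=\min([\![C]\!](y),[\![D]\!](y))$.
- $[\![C;D]\!](y)=j+[\![D]\!](y^{(j)})$ if $[\![C]\!](y)=(s,j)$. Otherwise it equals $[\![C]\!](y)$.
- The rule for $C\blacktriangleright D$ is the same, with $v$ in place of $s$.
- A regular expression acts as a *test*. Its outcome is $(v,j)$ if the shortest matching prefix of $y$ has length $j$. Failing that, it is $(s,j)$ if the shortest non-empty prefix with no matching extension has length $j$. Otherwise it is undecided.
- The trigger $\langle re\rangle D$ behaves as $re\blacktriangleright D$, and we identify the two.
- $[\![re\rhd D]\!](y)=(s,j)$ if the test has a finite duration $j$ that is at most the duration of $D$. Otherwise it equals $[\![D]\!](y)$.
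- A variable $X$, its binder $rec\,X.D$ and the body $D$ have the same outcome.

These equations determine all outcomes. Right operands of $;$ and $\blacktriangleright$ are evaluated on shorter words, and (R1) makes the remaining dependencies acyclic.

The rules settle two corner cases of [8, Fig. 1]: only the first verdict of a guard counts, and a mismatch on the first letter counts like any other. Neither affects our lower bounds, which use no regular expressions.

**Definition 3.2 (Models).** An infinite word is a *model* of $C$ if none of its prefixes has verdict $v$. An *automaton for $C$* is one whose language is the set of models of $C$.

**Observation 3.1.** Condition (R2) cannot simply be dropped. The term $B=rec\,X.\,F_0(a)\blacktriangleright(X;\top)$ meets (R1). On words beginning with $a^k\square$, it is satisfied after $2k+1$ steps. Hence these prefixes have distinct residuals for $B;O_0(a)$, which has no finite automaton.

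## 4 Analysis

We first construct automata for cDL$^\wedge$ and show that they are optimal. We then turn to model checking and to weaker forms of recursion.

### 4.1 Contracts to Automata

Fix a contract $C$ of size $n\ge2$. Replace each test by a nondeterministic finite automaton of linear size without $\epsilon$-transitions. Delete all transitions into states that cannot reach a final state.

We treat the states of these automata as additional nodes of $C$, undecided on $\epsilon$. For a state $q$ and a letter $E$, define $[\![q]\!](Ey)$ to be

- $(v,1)$ if some $E$-successor of $q$ is final;
- $(s,1)$ if $q$ has no $E$-successor;
- $1+\min_{q'}[\![q']\!](y)$ otherwise, where $q'$ ranges over the $E$-successors.

The initial state is violated when the first run accepts. If no run accepts, it is satisfied when the last run dies. It therefore has the outcome of the test, and we identify it with the test.

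A *block* is the whole contract, a test, or a left operand of $;$ or $\blacktriangleright$. Let $h(q)$ be the smallest block containing the node $q$. By (R2), a variable and its binder have the same smallest block.

Every block $b\ne C$ has a parent of the form $b;D$, $b\blacktriangleright D$ or $b\rhd D$. Let $b^\uparrow$ be the smallest block containing that parent. The following map describes what happens when $b$ ends:

$$\kappa_b^y(\gamma,j)=\begin{cases} j+[\![D]\!](y^{(j)}) & \text{for parent } b;D \text{ and }\gamma=s,\text{ or parent } b\blacktriangleright D\text{ and }\gamma=v,\\ (s,j)&\text{for parent } b\rhd D\text{ and } j<\infty,\\ (\gamma,j)&\text{otherwise.}\end{cases}$$

For every letter $E$ and outcome $o$,

$$\kappa_b^{Ey}(1+o)=1+\kappa_b^y(o).\tag{1}$$

Give each block $b$ two *exits* $s_b$ and $v_b$. They have $h(s_b)=h(v_b)=b$ and constant outcomes $(s,0)$ and $(v,0)$. An *item* is a node or an exit. An item $q$ is *inside* $b$ if $h(q)$ is contained in $b$. Its value in each such block is defined by

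$$V_y(q,h(q))=[\![q]\!](y),\qquad V_y(q,b^\uparrow)=\kappa^y_b(V_y(q,b)).$$

**Definition 4.1 (Profile).** For each block $b$, the profile $\mathrm{prof}(y)$ records the verdicts of the values $V_y(q,b)$, for all items $q$ inside $b$, and the relative order of their durations, including ties.

There are $O(n)$ blocks and $O(n)$ items. A profile assigns a verdict and a rank to each relevant pair, so there are $2^{O(n^2\log n)}$ profiles.

**Lemma 4.1 (Backward determinism).** The profile $\mathrm{prof}(Ey)$ can be computed from $E$ and $\mathrm{prof}(y)$ in polynomial time.

*Proof.* For every node $q$ we find an item $\nu(q)$ inside $h(q)$ such that

$$[\![q]\!](Ey)=1+V_y(\nu(q),h(q)).\tag{2}$$

We follow the acyclic dependencies of Section 3.1. All comparisons below concern the values $V_y(\cdot,h(q))$, so $\mathrm{prof}(y)$ decides them.

- For an atom, take the exit of $h(q)$ given by its verdict on $E$.
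- For a state of a test, take $v_{h(q)}$, $s_{h(q)}$, or an $E$-successor of least value, according to the three cases above.
- For $q=D\wedge D'$, take whichever of $\nu(D)$ and $\nu(D')$ has the smaller value.
- For $q=b;D$ or $q=b\blacktriangleright D$, take $\nu(b)$. Indeed, $[\![q]\!](Ey)=\kappa_b^{Ey}([\![b]\!](Ey))$, so (2) for $b$ and (1) give (2) for $q$.
- For $q=b\rhd D$, take $\nu(b)$ if its duration is at most that of $\nu(D)$. Otherwise take $\nu(D)$.
- For $rec\,X.D$ and the occurrences of $X$, take $\nu(D)$. All these nodes have the same smallest block.

By (1), equation (2) propagates outwards. Thus $V_{Ey}(q,b)=1+V_y(\nu(q),b)$ for every block $b$ containing $q$. This determines the verdicts and order of all node values in $\mathrm{prof}(Ey)$. Their durations are positive.

Now follow an exit outwards through the maps $\kappa$. Its value has duration 0, with a verdict fixed by the syntax, until the first case of $\kappa$ applies, if it ever does. From then on, it equals the value of a node $D$ that is also fixed by the syntax. This places the exits in the profile. ∎

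Write $\mathrm{step}(E,P)$ for this update. The initial profile $\mathrm{prof}(\epsilon)$ is obtained by making all node values undecided and treating exits as above. Call a profile *bad* if it gives the root of $C$ verdict $v$.

**Theorem 4.1 (Upper bounds).** Every cDL$^\wedge$ contract of size $n$ has a nondeterministic automaton with $2^{O(n^2\log n)}$ states and a deterministic automaton with $2^{2^{O(n^2\log n)}}$ states.

*Proof.* Take the profiles as states, with $P\xrightarrow{E}P'$ whenever $\mathrm{step}(E,P')=P$. A finite word has verdict $v$ iff it labels a path from a bad profile to $\mathrm{prof}(\epsilon)$. Make $\mathrm{prof}(\epsilon)$ rejecting. Add an initial state with the outgoing transitions of all bad profiles, and send missing transitions to a non-rejecting sink. The subset construction gives the deterministic automaton. ∎

### 4.2 A Contract That Stores Trees

We construct a contract whose running duties form a tree. The first part of an interaction builds the tree, and the second part evaluates it by cancelling subtrees.

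For now we use seven actions, $\#,u,f,c,\alpha_1,\alpha_2,\alpha_3$. The names $u,f,c$ stand for *up*, *fork* and *close*. Write $F$ for $F_0$ and define

$$\mathit{Idle}=rec\,X.\top;X,\qquad W(a)=rec\,X.F(a);X,$$
$$G(\alpha)=\big(F(c)\blacktriangleright \mathit{Idle}\big)\wedge\big(F(f)\blacktriangleright(W(\alpha)\blacktriangleright\top)\big).$$

The contract $W(a)$ is violated at the next $a$. The *gate* $G(\alpha)$ is never violated, and its behaviour depends on its first letter:

- on $\square$, it is satisfied at once;
- on $f$, it is satisfied one letter after the next $\alpha$;
- on $c$, it idles forever.

Fix $m,d\ge1$ and put $H=d+2$. Let $\mu_k=\alpha_1$ for $k\le d$, let $\mu_{d+1}=\alpha_2$, and let $\mu_{d+2}=\alpha_3$. For $1\le k\le H$ define

$$C_0=rec\,X.\big(\underbrace{W(\#)\blacktriangleright\dots\blacktriangleright W(\#)}_{m}\blacktriangleright F(u)\big);X,$$
$$S_k=rec\,Y.\ G(\mu_k);\big((\top;C_{k-1})\wedge Y\big),$$
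$$C_k=rec\,X.\big(S_k\blacktriangleright F(u)\big);X.$$

The contract $C_H$ is in cDL$^\wedge$ and has size $O(m+d)$. No $C_k$ or $S_k$ is ever satisfied.

The contract $S_k$ runs gates one after another. Whenever a gate is satisfied, it skips one letter and starts a copy of $C_{k-1}$, in parallel with the following gates. It is violated as soon as one of these copies is violated, which discards the others. The enclosing $C_k$ then reads one more letter. It is violated if that letter is $u$, and otherwise starts afresh. The contract $C_0$ makes the same choice after every $m$-th $\#$.

**Definition 4.2 (Stored trees).** A *0-tree* is a label in $[m]$. A *$k$-tree* is a non-empty finite list of $(k-1)$-trees, and its root has level $k$.

A running copy of $C_0$ *stores* $i$ if it is waiting in its $(m-i+1)$-th $W(\#)$. A running copy of $C_k$ *stores* $(T_1,\dots,T_r)$ if it is in $S_k$, the current gate is idle, and the copies of $C_{k-1}$ started by this $S_k$ store $T_1,\dots,T_r$.

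A tree is *thin* if each root-to-leaf path has at most one branching node on levels $1,\dots,d$.

**Lemma 4.2 (Building).** For every thin $H$-tree $T$ there is a word $x_T$ after which $C_H$ stores $T$. It is computable in time polynomial in $m$ and the size of $T$.

*Proof.* Encode a subtree $(T_1,\dots,T_r)$ of level $k$ by

$$\square f\,\mathrm{enc}(T_1)\,\mu_k\ \cdots\ \square f\,\mathrm{enc}(T_{r-1})\,\mu_k\ \square c\,\mathrm{enc}(T_r).$$

For $r=1$ this is just $\square c\,\mathrm{enc}(T_1)$. Encode each leaf by a word $(\#\square)^e$ with $0\le e<m$, and let $x_T=\mathrm{enc}(T)$. Choose the exponents from the last leaf to the first. For a leaf labelled $i$, make the number of $\#$'s from the start of its encoding to the end of $x_T$ congruent to $-i$ modulo $m$.

Suppose a copy of $C_k$ starts at the displayed word. Its first gate is satisfied on $\square$, so a copy of $C_{k-1}$ starts at $\mathrm{enc}(T_1)$.

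If $r\ge2$, the second gate starts on $f$, and no $\mathrm{enc}(T_j)$ contains $\mu_k$. For $k\le d$ this follows from thinness. For $k>d$ it holds because lower levels use other marks. The second gate is therefore satisfied on the $\square$ after the first displayed $\mu_k$, and the next copy starts at $\mathrm{enc}(T_2)$. This continues until a gate starts on $c$ and idles.

By induction down the tree, exactly one copy starts for each subtree, at the beginning of its encoding. None is violated, since $x_T$ contains no $u$. Every $\#$ is followed by $\square$, so no $F(u)$ in a copy of $C_0$ consumes a $\#$. The chosen exponents thus give the required labels. ∎

For $0\le k\le H+1$ and $i\in[m]$, define the words

$$\sigma_k=\#\,u^k\,\square\,(\square c)^k,\qquad \mathrm{op}(k,i)=\sigma_0^{\,i-1}\,\sigma_k\,\sigma_0^{\,m-i}.$$

**Lemma 4.3 (Pruning).** Suppose that $C_H$ stores $T$.

1. For $1\le k\le H$, reading $\mathrm{op}(k,i)$ replaces every level-$k$ subtree containing a leaf $i$ by a path with the single leaf $i$. Nothing else changes.
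2. Reading $\mathrm{op}(H+1,i)$ violates $C_H$ if $T$ has a leaf $i$. Otherwise it leaves $T$ unchanged.

*Proof.* Consider one word $\sigma_k$. Idle gates ignore it. Each leaf with a label greater than 1 has its label decreased by one. Each leaf labelled 1 runs $F(u)$ on the second letter. If $k=0$, it restarts and so acquires label $m$.

Let $k\ge1$. By induction on $j\le k$, the $j$-th $u$ violates exactly those copies of $C_{j-1}$ whose trees contained a leaf 1. For $j\le H$, it simultaneously violates their enclosing copies of $S_j$.

If $k=H+1$, it follows that $C_H$ is violated iff there was a leaf 1. If $k\le H$, the affected copies of $C_k$ run $F(u)$ on $\square$ and restart. They then read $(\square c)^k$, which builds a path ending in a fresh copy of $C_0$, with label $m$.

So $\sigma_k$ performs the stated operation on label 1 and decreases all labels cyclically by one. In $\mathrm{op}(k,i)$, the first $i-1$ factors bring label $i$ to 1. After all $m$ factors, the labels are restored. ∎

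Now let $m=4p$. Name half the labels $A_i,B_i$ for $i\in[p]$, and call them *good*. Name the other half $A'_i,B'_i$, and call them *bad*. For $k\in[d]$, let $\mathrm{Duel}(k,g,g')$ be the $d$-tree with two leaves $g,g'$ whose only branching node has level $k$.

A *pattern* is a non-empty partial function $\pi:[d]\times[p]\rightharpoonup[p]$. Let $T_\pi$ be the $(d+1)$-tree whose children are

$$\mathrm{Duel}(k,A_i,B'_j)\quad\text{and}\quad\mathrm{Duel}(k,B_j,A'_i)\qquad\text{for all }\pi(k,i)=j.$$

For a non-empty set $\Pi$ of patterns, the $H$-tree with children $T_\pi$, $\pi\in\Pi$, is thin. Let $x_\Pi$ be its word from Lemma 4.2.

A *schedule* $I$ consists of sets $I_{k,j}\subseteq[p]$, for $k\in[d]$ and $j\in[p]$, with $I_{k,p}=[p]$. It defines the total pattern

$$z_I(k,i)=\min\{j: i\in I_{k,j}\}.$$

Every total pattern arises in this way. The infinite word $y_I$ consists of five parts.

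1. For $k=1,\dots,d$, and within each $k$ for $j=1,\dots,p$: first $\mathrm{op}(k,B_j)$, then $\mathrm{op}(k,A_i)\,\mathrm{op}(k,A'_i)$ for each $i\in I_{k,j}$ in increasing order, then $\mathrm{op}(k,B'_j)$.
2. The words $\mathrm{op}(d+1,g')$ for all bad labels $g'$.
3. The words $\mathrm{op}(d+2,g)$ for all good labels $g$.
4. The words $\mathrm{op}(d+3,g')$ for all bad labels $g'$.
5. The word $\square^\omega$.

**Lemma 4.4 (Evaluation).** The word $x_\Pi y_I$ is a model of $C_H$ iff $z_I$ extends some $\pi\in\Pi$.

*Proof.* Consider a duel branching at level $k$. Operations on lower levels leave it unchanged, since they replace paths by themselves. The first level-$k$ operation that names one of its labels reduces it to a path with that label. Such an operation exists, because every label is named on every level in part 1. The rest of part 1 leaves the path unchanged.

Hence $\mathrm{Duel}(k,A_i,B'_j)$ keeps its good leaf iff $z_I(k,i)\le j$. Likewise, $\mathrm{Duel}(k,B_j,A'_i)$ keeps its good leaf iff $j\le z_I(k,i)$. After part 1, therefore, $T_\pi$ has only good leaves iff $z_I$ extends $\pi$.

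Part 2 leaves these subtrees unchanged and reduces every other $T_\pi$ to a path with a bad leaf. If a good leaf remains, part 3 reduces the whole tree to a path with a good leaf, and parts 4 and 5 have no effect. Otherwise all leaves are bad, part 3 has no effect, and part 4 violates $C_H$. ∎

It remains to reduce the alphabet. Number the seven actions $a_1,\dots,a_7$. Over a single action $a$, code the letter $a_i$ by $\square^{i-1}a\,\square^{8-i}$, and code $\square$ by $\square^8$.

**Lemma 4.5 (One action).** Let $C$ have no regular expressions, and no atoms other than $\top$ and the $F(a_i)$. There is a contract over $a$, of size $O(|C|)$ and with the same forms of recursion, that has a coded word as a model iff $C$ has the original word as a model.

*Proof.* Replace $\top$ by $\top^8$, and replace $F(a_i)$ by

$$\top^{i-1};\big((F(a);\top^{8-i})\blacktriangleright(\top^{7-i};\bot)\big).$$

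On the code of a letter, each replacement takes exactly eight steps and gives the verdict of the original atom. The other rules commute with multiplying all durations by eight. ∎

**Theorem 4.2 (Lower bounds).** For all sufficiently large $n$, there is a cDL$^\wedge$ contract of size at most $n$ for which every deterministic automaton has $2^{2^{\Omega(n^2\log n)}}$ states and every nondeterministic automaton has $2^{\Omega(n^2\log n)}$ states.

The contract uses one action and no regular expressions. Each of its recursions has the form $rec\,X.D;X$ or $rec\,X.D;(D'\wedge X)$, with $D$ and $D'$ closed.

*Proof.* There are $p^{pd}$ total patterns. For a non-empty set $\Pi$ of them, Lemma 4.4 says that $x_\Pi y_I$ is a model iff $z_I\in\Pi$. The words $x_\Pi$ therefore give $2^{p^{pd}}-1$ distinct non-empty residuals. By Lemma 4.5, so do their codes.

A deterministic automaton needs at least that many states, and a nondeterministic one needs at least $p^{pd}$. The contract has size $O(p+d)$, so we can take $p=d=\Theta(n)$. ∎

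### 4.3 Model Checking

By Theorem 4.2, building a deterministic automaton as in [8] would make model checking of cDL$^\wedge$ doubly exponential. Profiles avoid this cost.

**Theorem 4.3 (Model checking).** Let $n$ be the size of the contract and $M$ the total size of the agents.

1. Model checking of cDL$^\wedge$ is in PSPACE. It is also decidable in time $2^{O(n^2\log n)}M^{O(1)}$.
2. Under ETH, there is $\eta>0$ such that no algorithm solves it for nondeterministic agents in time $2^{\eta n^2\log n}M^{O(1)}$. This holds even with one action, no regular expressions and a one-state agent $M_1$.

*Proof.* (1) Consider pairs consisting of a state of $M_0\otimes M_1$ and a profile. For every transition $t\xrightarrow{E}t'$ and every profile $P$, draw an edge from $(t',P)$ to $(t,\mathrm{step}(E,P))$.

Every finite path of the agents extends to an infinite one. By Lemma 4.1, some interaction therefore violates the contract iff some pair $(t,\mathrm{prof}(\epsilon))$ reaches a pair consisting of the initial state and a bad profile.

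Graph search gives the time bound. Vertices have polynomial descriptions and edges are checkable in polynomial time, so Savitch's theorem gives the space bound. Preparing the tests requires satisfiability checks on their Boolean conditions, which fit within both bounds.

(2) Let $\varphi$ be a 3-CNF formula with $N$ variables, at least one clause, and no empty or tautological clause. Let $p$ be the least power of two with $p^2\log p\ge N$, and put $d=p$. A total pattern has $p^2$ entries of $\log p$ bits each. Assign a different bit to each variable.

For each clause, consider the at most three entries that contain its variables. Put into $\Pi$ every pattern on those entries that falsifies the clause. Then $\Pi$ is non-empty and has polynomial size. A total pattern extends no member of $\Pi$ iff it encodes a satisfying assignment.

Let $M_0$ ignore its input and output the code of $x_\Pi y_I$, choosing $I$ nondeterministically. It decides whether $i\in I_{k,j}$ when it reaches the corresponding place, and need not remember earlier decisions. It thus has polynomial size. Let $M_1$ always propose $a$.

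By Lemmas 4.4 and 4.5, some interaction violates the coded $C_H$ iff $\varphi$ is satisfiable. This contract has size $n=O(p)$, so $n^2\log n=O(N)$. For sufficiently small $\eta$, the assumed algorithm would contradict ETH. ∎

### 4.4 Weaker Forms of Recursion

We now return to cDL itself.

**Proposition 4.1 (Tail recursion).** For cDL contracts of size at most $n$, the smallest deterministic automaton has $2^{\Theta(n)}$ states in the worst case. The lower bound holds with one action and no regular expressions.

*Proof (sketch).* Each of $\Theta(n)$ nested conjunctions stores one bit, by starting or not starting an idle conjunct. Reparations let a suffix inspect any chosen level. The Appendix has the full proof.

Without recursion, a small clause cannot store a bit for long. This limits the number of states, but the number remains superpolynomial.

**Theorem 4.4 (No recursion).** Consider contracts of size at most $n$ over $r$ actions, where $1\le r\le n$, with neither recursion nor regular expressions. The smallest deterministic automaton has

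$$2^{\Theta\left(\sqrt{nr\log(2n/r)}\right)}$$

states in the worst case. The implied constants do not depend on $r$.

*Proof (sketch).* The last $\ell$ letters, together with at most $n/\ell$ running subcontracts and their ages, determine the state. Conversely, a subcontract can store logarithmically many bits in its duration. The Appendix has the full proof.

## 5 Related Work

**Contracts and monitors.** The logic, its semantics and its model-checking problem are due to Kharraz et al. [8]. They prove no lower bounds and exclude recursion under conjunction.

The closest succinctness results we know are those of Aceto et al. [1] on parallel monitors. These allow recursion under conjunction and disjunction, but have no operator that continues from the moment of a verdict. A closed reactive parallel monitor of length $k$ has an NFA with at most $2^k$ states for its rejected finite traces [1, Corollary 1]. Theorem 4.2 thus implies that such a monitor needs length $\Omega(n^2\log n)$ to reject exactly the non-models of our contracts.

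**Automata.** Our lower bound uses the scheme of Chandra, Kozen and Stockmeyer [4], in which a prefix lists a set and a suffix names a candidate member. In their setting, a description of size $n$ handles candidates of $O(n)$ bits. The contribution of Section 4.2 is to handle $\Theta(n^2\log n)$ bits through nested races between violations.

Backward determinism is also classical for alternating automata [4,10], and tabulating where each subexpression ends from each position underlies packrat parsing [6]. Profiles replace such positions by their order within each block. Drusinsky and Harel [5] showed that concurrency makes finite automata exponentially more succinct, and Proposition 4.1 is an instance of this phenomenon.

**Temporal logics.** Kupferman and Vardi [9] introduced informative prefixes and showed that deterministic automata for the bad prefixes of safety LTL formulas can be doubly exponential. Small extensions of a temporal logic can raise its complexity sharply. Adding intersection to basic SystemVerilog Assertions makes model checking EXPSPACE-complete [3], and a semantic abort operator causes a non-elementary blow-up [2]. By contrast, cDL$^\wedge$ stays in PSPACE however its operators are nested.

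## 6 Conclusions

The exponential model-checking bound for cDL extends to recursion under conjunction, with exponent $O(n^2\log n)$, and under ETH that exponent is optimal up to a constant factor. The exponential deterministic construction does not extend: the worst case becomes $2^{2^{\Theta(n^2\log n)}}$ states. Within cDL, removing regular expressions does not give polynomial automata, even when recursion is removed too.

The state lower bounds also apply to automata that split the rejecting state to assign blame. Our upper bounds concern violation only. We leave open whether profiles can be extended, at the same cost, to the blame and quantitative semantics of [8].

## References

1. Aceto, L., Achilleos, A., Francalanza, A., Ingólfsdóttir, A., Lehtinen, K.: The cost of monitoring alone. arXiv:1902.05152 (2019)
2. Armoni, R., Bustan, D., Kupferman, O., Vardi, M.Y.: Resets vs. aborts in linear temporal logic. In: TACAS (2003)
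3. Bustan, D., Havlicek, J.: Some complexity results for SystemVerilog Assertions. In: CAV (2006)
4. Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM 28(1) (1981)
5. Drusinsky, D., Harel, D.: On the power of bounded concurrency I: Finite automata. J. ACM 41(3) (1994)
6. Ford, B.: Packrat parsing: Simple, powerful, lazy, linear time. In: ICFP (2002)
7. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. J. Comput. Syst. Sci. 62(2) (2001)
8. Kharraz, K., Azzopardi, S., Schneider, G., Leucker, M.: Synchronous agents, verification, and blame — a deontic view. arXiv:2309.14048 (2023)
9. Kupferman, O., Vardi, M.Y.: Model checking of safety properties. Formal Methods Syst. Des. 19(3) (2001)
10. Leiss, E.: Succinct representation of regular languages by Boolean automata. Theor. Comput. Sci. 13 (1981)

## Appendix

### A.1 Proof of Proposition 4.1

In the construction of [8], a test contributes $2^{O(|re|)}$ states. Conjunctions and guards multiply state counts, while sequences, reparations and triggers add them. Tail recursion only redirects transitions. The total is $2^{O(n)}$.

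For the lower bound, define the cDL contracts

$$R_0=W(\#)\blacktriangleright F(u),\qquad R_k=\Big(\big((F(f)\blacktriangleright\mathit{Idle})\wedge(\top;R_{k-1})\big)\blacktriangleright\top\Big);F(u).$$

Run $R_p$ on a word $x_p\cdots x_1\in\{f,\square\}^p$ followed by $\#(u\square)^{j-1}\square\,u^\omega$, where $j\in[p]$. The first conjunct of $R_k$ idles iff $x_k=f$. The suffix violates $R_0,\dots,R_{j-2}$ in turn and then satisfies $R_{j-1}$.

If $x_j=f$, the conjunction in $R_j$ never ends, and neither does $R_p$. If $x_j=\square$, that conjunction is satisfied, and the remaining $u$'s violate $R_j,\dots,R_p$ in turn. The word is thus a model iff $x_j=f$.

Hence the $2^p$ prefixes have distinct residuals. Since $R_p$ has size $O(p)$, Lemma 4.5 completes the proof. ∎

### A.2 Proof of Theorem 4.4

**Upper bound.** Fix $\ell\ge1$. Words on which the contract is decided give at most two residuals. Words shorter than $\ell$ give at most $4^{r\ell}$. Let $x$ be any other word.

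We define *active* nodes and their *ages* from the root down, so that an active node of age $t$ is undecided on the last $t$ letters of $x$. The root is active with age $|x|$. For an active node of age $t$:

- if it is a conjunction, its children that are undecided on those $t$ letters are active with age $t$;
- if it is a sequence or reparation whose left operand is undecided, that operand is active with age $t$;
- if it is a sequence or reparation whose left operand has duration $j\le t$, the right operand is active with age $t-j$.

The set of active nodes determines the outcome on every continuation of $x$. Indeed, an active atom reads the next letter, and an active conjunction takes the minimum over its active children. An active sequence or reparation obtains its outcome from its one active child by the semantic rule.

Call an active node *old* if its age is at least $\ell$. A subcontract with $k$ nodes is decided within $k$ steps, so old nodes have size greater than $\ell$. The *frontier* consists of the active nodes that are not old but have an old parent.

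A frontier node is younger than its parent. It is therefore a right operand and its parent's only active child, so that parent has no old proper descendant. The parents of frontier nodes consequently root disjoint subtrees of size greater than $\ell$. The frontier thus has at most $n/\ell$ nodes.

Every old node has an active child, so the old nodes are exactly the proper ancestors of frontier nodes. The active nodes below a frontier node are determined by its age, which is less than $\ell$, and the last $\ell$ letters. The number of residuals is therefore at most

$$2+4^{r\ell}\Big(1+\sum_{k\le n/\ell}\binom{n\ell}{k}\Big)\le 2+4^{r\ell}\Big(1+(e\ell^2)^{n/\ell}\Big).$$

Taking $\ell=\lceil\sqrt{(n/r)\log(2n/r)}\,\rceil$ gives the bound.

**Lower bound.** First let $r=1$, and write $1$ for $a$ and $0$ for $\square$. Fix $\beta\ge1$ and put $k=4^\beta$ and $m=k\beta$. Let $\mathrm{val}(w)$ be the number with binary notation $w$. For $e\in\{1,2\}$ define

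$$D_e(w)=\begin{cases}\top^{2\,\mathrm{val}(w)+e}&\text{if }|w|=\beta,\\ \big(O_0(a);D_e(w1)\big)\blacktriangleright D_e(w0)&\text{if }|w|<\beta.\end{cases}$$

The contract $D_e(\epsilon)$ has size $O(4^\beta)$ and is never violated. If its first $\beta$ letters are $w$, it is satisfied after $\beta+2\,\mathrm{val}(w)+e$ steps. Define

$$Q(t,e)=\top^t;D_e(\epsilon);\top^{2m-t};\bot,$$
$$K=\bigwedge_{j=0}^{k-1}\Big(\big(Q(j\beta,1)\wedge Q(m+j\beta,2)\big)\blacktriangleright O_0(a)\Big).$$

The size of $K$ is $O(km)=O(\beta16^\beta)$.

Run $K$ on $x\,y\,0^{\beta+1}(01)^\omega$, where $x$ and $y$ each consist of $k$ segments $x_j,y_j$ of $\beta$ bits. The $j$-th inner conjunction is violated after

$$2m+\beta+1+\min\big(2\,\mathrm{val}(x_j)+1,\ 2\,\mathrm{val}(y_j)+2\big)$$

steps. The next letter is 1 iff the minimum is odd, which holds iff $\mathrm{val}(x_j)\le\mathrm{val}(y_j)$. The word is therefore a model iff this inequality holds for every $j$.

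The residual by $x$ determines $x$ as the componentwise least admissible $y$. There are thus at least $2^m$ residuals. For the largest $\beta$ permitted by the size bound $n$, we have $m=\beta4^\beta=\Omega(\sqrt{n\log n})$.

For general $r$, conjoin $r$ copies of $K$ over distinct actions, each of size at most $n/r-1$. Party 0 can choose its proposals independently for each action. The same argument gives $2^{rm}$ residuals, where $m=\Omega(\sqrt{(n/r)\log(2n/r)})$.

This works whenever $n/r$ is at least a suitable absolute constant $c_0$. Otherwise use only $\lfloor n/c_0\rfloor$ actions. That gives $2^{\Omega(n)}$ residuals, which is the claimed bound in this range. ∎
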